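# Two Extra Environments: The Topological Price of an Imperfect Proxy Under Latent Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect proxy determines a latent confounder only up to a latent equivalent class (LEC). We ask how many source environments are needed to learn the target predictor when the shift also acts inside the LECs. We study continuous confounders whose LECs have $N$ elements each, such as an orientation observed up to a finite symmetry. If the covariates separate the elements of each LEC, then $N$ environments are necessary and sufficient for point-identification. They need not suffice for root-$n$ estimation, because the way the LECs fit together can force every collection of Lipschitz environments to lose rank somewhere. For noise-free proxies, we prove that the best minimax squared error over all choices of $S\ge N$ sources is exactly of order $n^{-2/3}$, $(\log n)/n$ or $1/n$. Characteristic classes of the LEC partition decide which rate occurs. For $N\ge4$, root-$n$ estimation takes $N$ sources if the bundle of within-LEC contrasts is spin, $N+1$ if it is pin$^-$ but not spin, and $N+2$ otherwise. In every dimension, $N+2$ generic smooth sources suffice even when all latent distributions are unknown. Noise in the proxy removes this dimension-free guarantee: a direction on the $d$-sphere, $d\geq 2$, observed up to sign requires four sources without noise and at least $d+2$ with noise.

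## 1 Introduction

Under latent shift, domains differ only in the distribution of an unobserved confounder $U$ of the covariates $X$ and the outcome $Y$ (Alabdulmohsin et al., 2023). With a proxy $W$ and several labeled sources, the predictor in an unlabeled target can be recovered under completeness assumptions (Tsai et al., 2024). Rahiminasab et al. (2026) consider imperfect proxies, for which different values of $U$ induce the same proxy distribution. They group such values into latent equivalent classes (LECs) and require the sources to mix the LECs with full rank.

Their leading example is a periodic orientation. Here the LECs form a continuum, so no finite set of sources meets that rank condition. Each LEC is small, however. This suggests working inside one LEC at a time, with as many sources as the LEC has elements. The difficulty is that the same sources must serve all LECs, and the elements of an LEC are permuted as it moves around a loop. We determine the statistical cost of this permutation and make the following contributions.

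- **Exact rates for every number of sources:** We find the best minimax rate that $S$ sources can achieve (Theorem 2). The lower bounds hold for every choice of Lipschitz source densities, even when only the outcome mechanism is unknown.
- **The number of sources for root-$n$ estimation:** This number is $N$, $N+1$ or $N+2$, and we compute which (Theorem 3). An explicit estimator attains the parametric rate from $N+2$ generic smooth sources without knowing any latent distribution (Theorem 5).
- **A separation between noise-free and noisy proxies:** Without noise, only the topology in dimensions one and two matters. With noise, all dimensions matter, and as many as $d$ extra sources can be necessary (Theorem 4).

## 2 Problem formulation

Let $Z\in\{1,\dots,S\}$ index the sources and let $Z=S+1$ be the target. The covariate space $\mathcal X$ is finite, and $Y\in[0,1]$.

**Assumption 1 (Latent shift with LECs of size $N$).** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d\ge1$ and volume one. Let $f:\mathcal U\to\mathcal M$ be a smooth covering with $N\ge2$ sheets, where $\mathcal U$ has the pulled-back metric. Put $T=f(U)$.

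1. The law of $(X,Y,W)$ given $U$ is the same in all environments.
2. Given $U$, the proxy is independent of $(X,Y)$ and has law $\kappa_T$, where $t\mapsto\kappa_t$ is injective.

The LECs are therefore the fibers $O_t=f^{-1}(t)$. The proxy is *noise-free* if $W=T$. We assume this everywhere except in Theorem 4.

A *design* $p=(p_1,\dots,p_S)$ lists the source densities of $U$, which are strictly positive and Lipschitz. We write $q$ for the target density, $K(x|u)=\Pr(X=x\mid U=u)$ and $m(x,u)=\mathbb E[Y\mid X=x,U=u]$.

**Assumption 2 (Covariates separate within LECs).** For some $c_0>0$ and every $t$, the matrix $K(t)=[K(x|u)]_{x\in\mathcal X,\,u\in O_t}$ has entries at least $c_0$ and satisfies $|K(t)e|\ge c_0|e|$ for all $e$.

**Remark 1 (Role of Assumption 2).** Some condition of this kind is needed. Let $U=(U_1,U_2)$ be two bits, $W=U_1$, $Y=U_2$, and let $X$ be constant. Take two sources with different laws of $U_1$, in which $U_2$ is an independent fair coin. The rank and moment conditions of Rahiminasab et al. (2026) hold, and the unique bridge is the constant $1/2$. Yet the target mean of $Y$ is arbitrary. The agreement of all bridges, which their Theorem 3 establishes, identifies the predictor only when a bridge remains valid in the target. Assumption 2 instead makes shifts inside an LEC observable.

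Fix an integer $s\ge6d$ and $C_0\ge1$. The class $\Theta$ consists of the models satisfying both assumptions in which $q$, each $K(x|\cdot)$, and their derivatives up to order $s$ are bounded by $C_0$. The outcome mechanism is unrestricted. The subclass $\Theta^{\rm sm}$ imposes the same bounds on each $m(x,\cdot)$. We assume that $\Theta$ is nonempty.

**Problem:** We observe $n$ independent copies of $(X,W,Y)$ from each source and $n$ copies of $(X,W)$ from the target. For a fixed $x$, we estimate $r=\mathbb E[Y\mid X=x,Z=S+1]$. The risk of a design is
$$R_n(p)=\inf_{\hat r}\sup_{\Theta}\mathbb E(\hat r-r)^2,$$
and $R_n^{\rm sm}(p)$ is the same quantity over $\Theta^{\rm sm}$.

**Learning setup:** The learner chooses the design and therefore knows it, but does not know $K$, $q$ or $m$. The design stays fixed as $n$ grows. Section 5 treats unknown designs.

> **Motivating Example: Parts with a Head and a Tail**
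>
> **Setting:** A part lies on a conveyor at angle $\theta$. An inspector records its axis, $W=\theta \bmod \pi$. A sensor reading $X$ carries partial information about which end is the head. Factories differ in the distribution of $\theta$.
>
> **Goal:** Predict assembly success in a new factory.
>
> **Obstacle:** Two factories separate head from tail at axis $\theta$ when $p_1(\theta)p_2(\theta+\pi)-p_2(\theta)p_1(\theta+\pi)\neq0$. This expression changes sign under $\theta\mapsto\theta+\pi$, so it has a zero whichever factories are chosen.

## 3 Notation and Background

**Notation:** We write $A^+$ for the pseudoinverse and $|\cdot|$ for Euclidean and operator norms. Constants $c,C>0$ may depend on the covering, the design, the proxy and the class $\Theta$, but not on $n$ or on the member of $\Theta$. Risk bounds are stated for large $n$. The four rates are
$$\rho_0=1,\qquad \rho_1=n^{-2/3},\qquad \rho_2=\frac{\log n}{n},\qquad \rho_3=\frac1n .$$

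### 3.1 Vector bundles over skeleta

Fix a smooth triangulation of $\mathcal M$, and let $\mathcal M^{(j)}$ be the union of its simplices of dimension at most $j$. Let $w_1,w_2$ denote Stiefel–Whitney classes. For an orientable real vector bundle $F$ on $\mathcal M$, define
$$o(F)=\begin{cases}0&\operatorname{rank}F=1,\\ \text{the Euler class in }H^2(\mathcal M;\mathbb Z)&\operatorname{rank}F=2,\\ w_2(F)\in H^2(\mathcal M;\mathbb Z/2)&\operatorname{rank}F\ge3.\end{cases}$$

We use two standard facts of obstruction theory (Milnor & Stasheff, 1974, §12). A bundle $F$ is trivial over $\mathcal M^{(1)}$ if and only if $w_1(F)=0$. It is trivial over $\mathcal M^{(2)}$ if and only if, in addition, $o(F)=0$. A bundle is called *spin* if $w_1=w_2=0$, and *pin$^-$* if $w_2+w_1^2=0$.

## 4 The number of environments

In this section, we first measure how diverse the sources are inside an LEC. We then show how much diversity the LEC partition permits and convert this into rates.

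### 4.1 Contrasts and diversity within LECs

**Definition 1 (Contrast bundle).** Let $E$ be the vector bundle on $\mathcal M$ with fibers $E_t=\mathbb R^{O_t}$. Its sections are the functions on $\mathcal U$. The *contrast bundle* $V\subset E$ consists of the vectors whose coordinates sum to zero. It has rank $N-1$.

**Definition 2 (Within-LEC diversity).** For a design $p$, let $P(t)=[p_z(u)]_{u\in O_t,\,z\le S}$, and put
$$\sigma(t)=\min_{e\in E_t,\ |e|=1}|P(t)^\top e|,\qquad \nu(\varepsilon)=\operatorname{vol}\{t:\sigma(t)\le\varepsilon\}.$$
A smooth design is *generic* if $P$ is transverse to the matrices of each fixed rank.

Every smooth design becomes generic after almost every small perturbation in a fixed finite-dimensional family (Appendix A.3).

**Definition 3 (Obstruction level).** Let $k(S)$ be the least $j\in\{0,1,2\}$ such that no $S-1$ continuous sections span $V$ at every point of $\mathcal M^{(j)}$. If there is no such $j$, put $k(S)=3$.

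### 4.2 Theoretical results

Let $\varphi(u)=K(x|u)m(x,u)$ and $\psi=\int_{\mathcal U}\varphi q$. Then $r=\psi/\Pr(X=x\mid Z=S+1)$. Define
$$A(t)=K(t)P(t),\qquad a(t)=K(t)q(t),\qquad B(t)=\varphi(t)^\top P(t).$$
All three are observable. The columns of $A$ and the vector $a$ are the densities of $(X,T)$ in the sources and the target. The entry $B_z$ is the density of $T$ in source $z$, weighted by $Y1\{X=x\}$.

**Theorem 1 (Point-identification).** *A design point-identifies $r$ throughout $\Theta$ if and only if $\sigma>0$ almost everywhere. In that case $\psi=\int_{\mathcal M}BA^+a$.*

*Proof.* See Appendix A.2.

Identification ignores null sets of degenerate LECs, but estimation depends on their neighborhoods. The next lemma determines how small these neighborhoods can be.

**Lemma 1 (Volume of nearly degenerate LECs).**

1. *If $k(S)\le2$, every design with $S$ sources has $\nu(\varepsilon)\ge c\varepsilon^{k(S)}$ for small $\varepsilon$.*
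2. *Some design with $S$ sources has $\nu(\varepsilon)\le C\varepsilon^{k(S)}$ for all $\varepsilon>0$.*
3. *Every generic design with $N+j$ sources, $j\geq0$, has $\nu(\varepsilon)\le C\varepsilon^{j+1}$. If $j\ge d$, it has $\sigma>0$ everywhere.*

*Proof sketch.* An obstruction over $\mathcal M^{(k)}$ places a zero of $\sigma$ on every small translate of that skeleton. Averaging over translates gives the first claim. For the second, we extend spanning sections homogeneously from $\mathcal M^{(k-1)}$. The third follows from transversality. Appendix A.3 gives the full proof.

Thus $N$ generic sources identify $r$, and fewer never do. Part 3 also shows that Assumption 2 can be met whenever $|\mathcal X|\ge N+d$, by taking $K(x|u)\propto p_x(u)$.

**Theorem 2 (Best achievable rate).** *Let $k=k(S)$.*

1. *Every design with $S$ sources has $R_n(p)\ge c\rho_k$. If $k\le2$, it also has $nR_n^{\rm sm}(p)\to\infty$.*
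2. *Some design with $S$ sources has $R_n(p)\le C\rho_k$.*

*Proof sketch.* For the lower bound, we perturb the outcome mechanism in the direction $(PP^\top+\varepsilon^2I)^{-1}q$. For the upper bound, we discard the LECs with $\sigma\le\varepsilon$ and reweight the others. Lemma 1 controls both calculations. Appendix A.4 gives the full proof.

Let $S^\star$ be the least number of sources for which some design has $R_n(p)=O(1/n)$. By Theorem 2, using $R_n^{\rm sm}$ gives the same number, however large $s$ is.

**Theorem 3 (Number of sources for root-$n$ estimation).** *The best achievable rate $\rho_{k(S)}$ is as follows.*

| Sources | Condition | Best rate |
|---|---|---|
| $S<N$ | none | $1$ |
| $S=N$ | $w_1(V)\ne0$ | $n^{-2/3}$ |
| $S=N$ | $w_1(V)=0,\ o(V)\ne0$ | $(\log n)/n$ |
| $S=N$ | $w_1(V)=0,\ o(V)=0$ | $1/n$ |
| $S=N+1$ | $o(V\oplus\det V)\ne0$ | $(\log n)/n$ |
| $S=N+1$ | $o(V\oplus\det V)=0$ | $1/n$ |
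| $S\ge N+2$ | none | $1/n$ |

*In particular, for $N\ge4$, we have $S^\star=N$ if $V$ is spin, $S^\star=N+1$ if $V$ is pin$^-$ but not spin, and $S^\star=N+2$ otherwise.*

*Proof.* See Appendix A.5.

### 4.3 Noisy proxies

The parametric rate above allows weights that are unbounded near degenerate LECs, provided they are square-integrable. A noisy proxy cannot localize weights in this way.

**Definition 4 (Noisy proxy).** The proxy is *noisy* if $\sup_t\chi^2(\kappa_t\,\|\,\bar\kappa)<\infty$, where $\bar\kappa=\int\kappa_t\,dt$. The noise has *order $b$* if there is a bounded linear map $D$ from $C^b(\mathcal M)$ to bounded measurable functions of $W$ such that $\mathbb E[(Dg)(W)\mid T=t]=g(t)$.

Adding Gaussian noise to a Euclidean embedding of $T$ gives a noisy proxy. For an example of finite order, run Brownian motion on $\mathcal M$ from $T$ for an independent Gamma$(i,1)$ time, where $i>d/2$ is an integer. If $\Delta$ is the generator, the transition kernel is the bounded kernel of $(1-\Delta)^{-i}$, and $D=(1-\Delta)^i$.

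Let $S^\circ-1$ be the least number of continuous sections that span $V$ over all of $\mathcal M$.

**Theorem 4 (Number of sources under noise).** *Let the proxy be noisy, with known $\kappa$.*

1. *If $S<S^\circ$, every design has $R_n^{\rm sm}(p)\ge c\,n^{-(s+d)/(s+d+1)}$.*
2. *If the noise has order $b$ and $s\ge2(d+b)$, some smooth design with $S^\circ$ sources has $R_n^{\rm sm}(p)\le C/n$.*
3. *We have $S^\circ\le N+d$, with equality for the covering $\mathbb S^d\to\mathbb{RP}^d$.*

*Proof.* See Appendix A.6.

## 5 Trimmed LEC reweighting

We now give an estimator for noise-free proxies that uses none of $p$, $K$, $q$, $f$ or $N$. Let $L_h$ be a smoothing kernel of order $s$ on $\mathcal M$ (Appendix A.1), and set
$$h=n^{-1/(2s)},\qquad \varepsilon=n^{-1/3}.$$
Split each source sample into halves, with empirical means $\hat{\mathbb E}^{(1)}_z$ and $\hat{\mathbb E}^{(2)}_z$. Let $\hat{\mathbb E}_{S+1}$ be the target empirical mean.

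**Initial estimation:** For $x'\in\mathcal X$, put
$$\hat A_{x'z}(t)=\hat{\mathbb E}^{(1)}_z[1\{X=x'\}L_h(t,T)],\qquad \hat a_{x'}(t)=\hat{\mathbb E}_{S+1}[1\{X=x'\}L_h(t,T)].$$

**Trimming:** Obtain $\tilde A(t)$ from $\hat A(t)$ by setting all singular values at most $\varepsilon$ to zero. Put $\hat\gamma(t)=\tilde A(t)^+\hat a(t)$.

**Adaptation:** Put $\hat\psi=\sum_z\hat{\mathbb E}^{(2)}_z[Y1\{X=x\}\hat\gamma_z(T)]$, and return
$$\hat r=\frac{\hat\psi}{\max\{c_0,\hat{\mathbb E}_{S+1}1\{X=x\}\}},\quad\text{clipped to }[0,1].\tag{1}$$

**Theorem 5 (Unknown design).** *For every generic smooth design with $N+j$ sources, $j\in\{0,1,2\}$, this estimator satisfies $\sup_\Theta\mathbb E(\hat r-r)^2\le C\rho_{j+1}$.*

*Proof.* See Appendix A.7.

## 6 Examples

The following table applies Theorem 3 to orientations observed up to symmetry.

| Confounder and ambiguity | $N$ | Best rate, $S=N$ | Best rate, $S=N+1$ | $S^\star$ |
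|---|---|---|---|---|
| Angle modulo $2\pi/N$ | odd | $1/n$ | $1/n$ | $N$ |
| Angle modulo $2\pi/N$ | even | $n^{-2/3}$ | $1/n$ | $N+1$ |
| Two angles, each modulo $\pi$ | $4$ | $(\log n)/n$ | $(\log n)/n$ | $6$ |
| Direction in $\mathbb S^d$ up to sign, $d\ge2$ | $2$ | $n^{-2/3}$ | $(\log n)/n$ | $4$ |
| 3D pose with an $N$-fold axis | $2$ | $n^{-2/3}$ | $(\log n)/n$ | $4$ |
| 3D pose with an $N$-fold axis | $3$ | $(\log n)/n$ | $1/n$ | $4$ |
| 3D pose with an $N$-fold axis | even, $\ge4$ | $n^{-2/3}$ | $1/n$ | $N+1$ |
| 3D pose with an $N$-fold axis | odd, $\ge5$ | $1/n$ | $1/n$ | $N$ |

**One angle:** Going once around $\mathcal M$ permutes an LEC by an $N$-cycle. Hence $w_1(V)\ne0$ exactly when $N$ is even. The second cohomology vanishes.

**Two angles:** Let $\alpha,\beta$ be the standard generators of $H^1(\mathbb T^2;\mathbb Z/2)$. The bundle $V$ splits into three line bundles, and $w(V)=(1+\alpha)(1+\beta)(1+\alpha+\beta)=1+\alpha\beta$. Thus $V$ is orientable but not pin$^-$.

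**Direction:** Here $V$ is the tautological line bundle on $\mathbb{RP}^d$. For $d\ge2$ we have $w_2(V\oplus V)=w_1(V)^2\ne0$, so the Euler class of $V\oplus V$ is nonzero. Four sources suffice in every dimension, whereas any noisy proxy requires at least $d+2$.

**Pose:** The space $\mathcal M=SO(3)/C_N$ is a lens space with $\pi_1\cong H^2(\mathcal M;\mathbb Z)\cong\mathbb Z/2N$. The $i$-th character of $C_N$ gives a complex line bundle with first Chern class $2i$. The bundle $V$ is the sum of the underlying real bundles for $1\le i<N/2$, together with a nontrivial real line bundle $\ell$ when $N$ is even. Moreover, $\ell\oplus\ell$ has Euler class $N$. All these classes are even, so $w_2(V)=w_1(V)^2=0$. However, $o(V)=2\ne0$ for $N=3$, and $o(V\oplus V)=2\ne0$ for $N=2$.

## 7 Related work

**Adaptation under latent shift:** Tsai et al. (2024) identify the predictor for a discrete confounder using at least as many sources as latent values. They also give an example on the circle in which finitely many sources do not determine a valid bridge. Iglesias-Alonso et al. (2025) obtain asymptotically normal estimators of transferred causal effects for discrete confounders. LECs are due to Rahiminasab et al. (2026). The formula in Theorem 1 is the matrix adjustment used in this literature, going back to Miao et al. (2018), applied inside each LEC with $X$ in the role of the proxy. Our contribution concerns whether that adjustment can be stable across all LECs at once.

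**Irregular identification:** Khan & Tamer (2010) show that unbounded inverse weights can rule out root-$n$ estimation. The closest statistical work is Graham & Powell (2012). They trim nearly singular square designs in a random coefficient panel and obtain rates approaching $n^{-1/3}$, and our estimators borrow this trimming. Chen et al. (2026) use smoothness to improve their rate. In simultaneous equations, each surplus instrument provides one more finite moment (Kinal, 1980), which parallels Lemma 1(3). These works take the distribution of the design as given. We optimize over designs and determine when near-singularity is unavoidable.

**Topological obstructions:** Cohen & Handel (1978) and Blagojević et al. (2016) use Stiefel–Whitney classes of permutation bundles to obstruct maps that send distinct points to independent vectors. The number $S^\circ$ is an invariant of this kind. Xiang & Li (2020) prove obstructions to continuous pose regression under symmetry. The two devices in Lemma 1, generic skeleta and homogeneous extension, come from the study of Sobolev maps (White, 1988; Hang & Lin, 2003). We know of no earlier work in which such obstructions determine minimax rates for domain adaptation.

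## 8 Discussion

The results depend on the following conditions.

- **Regularity of the sources:** If discontinuous densities are allowed, one can number the sheets measurably and let source $z$ favor sheet $z$. Then $N$ sources keep $\sigma$ bounded below. The obstruction concerns sources that vary regularly with the confounder.
- **Constant LEC size:** Proxies such as $\sin\theta$ have folds, where elements of an LEC merge. Assumption 1 excludes them.
- **Knowledge of the design:** The optimal designs with $N$ or $N+1$ sources are in general only Lipschitz, and our estimator for them uses $p$. No lower bound relies on the design being unknown, and the guarantee for $N+2$ sources does not require it to be known.
- **Order of the noise:** Theorem 4(1) covers Gaussian noise. The matching upper bound is proved only for noise of finite order.

## 9 Conclusion

When covariates separate the elements of each LEC, the number of environments needed for point-identification is the size of an LEC. Root-$n$ estimation can require more, depending on how the LECs fit together. The surplus is at most two for a noise-free proxy and can equal the dimension of the confounder for a noisy one.

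## A Proof of theorems

### A.1 Preliminaries

**From designs to sections.** Given $p$, let $v_z$ be the orthogonal projection of $p_z/p_S$ onto $V$, for $z<S$. Division by $p_S$ is an automorphism of $E_t$ that sends $p_S$ to $\mathbf 1$. Hence
$$\sigma(t)>0\iff v_1(t),\dots,v_{S-1}(t)\text{ span }V_t.\tag{2}$$

**From sections to designs.** Given Lipschitz sections $v_1,\dots,v_{S-1}$ of $V$, put $p_S=1/N$ and $p_z=1/N+\eta v_z$. For small $\eta>0$ these are positive densities. If $e=e_0+y\mathbf 1$ with $e_0\in V_t$, the coordinates of $P^\top e$ are $y+\eta\langle v_z,e_0\rangle$ and $y$. Therefore
$$\sigma(t)\ge c\min_{e_0\in V_t,\,|e_0|=1}\ \max_z|\langle v_z(t),e_0\rangle|.\tag{3}$$

**Test targets.** Apply this construction, with small $\eta$, to finitely many smooth sections that span $V$ everywhere. We obtain smooth densities $q_1,\dots,q_L$, admissible in $\Theta$, with
$$\sum_l q_l(t)q_l(t)^\top\succeq cI\quad\text{for all }t.\tag{4}$$

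**Two-point models.** Fix admissible $K$ and $q$. Let $g$ be a function on $\mathcal U$ and let $\lambda>0$ satisfy $\lambda\|g\|_\infty\le c_0/4$. Take $Y$ Bernoulli, with
$$m_\pm(x,u)=\tfrac12\pm\lambda g(u)/K(x|u),\qquad m_\pm(x',u)=\tfrac12\quad(x'\ne x).\tag{5}$$
The observed target laws agree, and $|r_+-r_-|\ge2\lambda|\int gq|$. In source $z$, the densities of $(T,X,Y)$ differ only on $\{X=x\}$. There they take the values $\frac12A_{xz}\pm\lambda(P^\top g)_z$, which are at least $\frac14A_{xz}\ge c$. So the $\chi^2$ divergence of one observation is at most $C\lambda^2\int|P^\top g|^2$.

Whenever the divergence of each observation is $O(1/n)$, the Kullback–Leibler divergence of the full samples is bounded. Le Cam's method (Tsybakov, 2009, Theorem 2.2) then bounds the minimax risk below by
$$c\lambda^2\Big(\int gq\Big)^2.\tag{6}$$

**Smoothing kernels.** On $\mathcal M$ or $\mathcal U$, take a finite partition of unity subordinate to charts. Convolve each piece of a function, at bandwidth $h$, with a smooth compactly supported kernel of integral one whose moments of degrees $1,\dots,s-1$ vanish. Summing the pieces defines an operator $L_h$ with kernel $L_h(\cdot,\cdot)$. For small $h$, Taylor's theorem and Young's inequality give three properties.

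- The bias satisfies $\|L_hg-g\|_\infty\le Ch^s\|g\|_{C^s}$.
- The derivatives of order $j$ of the kernel are $O(h^{-d-j})$.
- The adjoint $L_h^*$ is bounded on $L^2$, $L^\infty$ and each $C^b$, uniformly in $h$.

For $h=n^{-1/(2s)}$ we have $h^s=n^{-1/2}$ and $h^{-d}\le n^{1/12}$.

**An integral bound.** Suppose $\tau\ge0$ satisfies $\operatorname{vol}\{\tau\le y\}\le Cy^k$ for all $y>0$, where $k\in\{1,2,3\}$. Then
$$\int\max(\tau,\varepsilon)^{-2}=\int_\varepsilon^\infty2y^{-3}\operatorname{vol}\{\tau\le y\}\,dy,$$
which is $O(1/\varepsilon)$, $O(\log(1/\varepsilon))$ or $O(1)$, respectively. For $\varepsilon=n^{-1/3}$ this gives
$$\operatorname{vol}\{\tau\le2\varepsilon\}^2+\frac1n\int\max(\tau,\varepsilon)^{-2}\le C\rho_k.\tag{7}$$

Finally, $\Pr(X=x\mid Z=S+1)\ge c_0$. So (1) converts an estimator of $\psi$ with risk $O(\rho_k)$ into an estimator of $r$ with risk $O(\rho_k)$.

### A.2 Proof of Theorem 1

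Put $H=\varphi^\top K^+$. By Assumption 2, $H$ is bounded, and
$$B=HA,\qquad \psi=\int Ha,\qquad H^\top,\ a\in\operatorname{range}K.\tag{8}$$
Where $\sigma>0$, the matrix $P$ is surjective, so $A$ and $K$ have the same range. Thus $BA^+a=HAA^+a=Ha$, which proves sufficiency.

Suppose $\sigma=0$ on a set of positive volume. By (4), for some $l$ the fiberwise projection $g$ of $q_l$ onto $\ker P^\top$ satisfies $\int gq_l=\int|g|^2>0$. Since $P^\top g=0$, the models (5) with $q=q_l$ have identical observed laws and different predictors. ∎

### A.3 Proof of Lemma 1

**Part 1.** Write $k=k(S)$. If $k=0$, then $S<N$ and $\sigma\equiv0$. Let $k\in\{1,2\}$.

Embed $\mathcal M$ smoothly in a Euclidean space, and let $\pi$ be the nearest-point retraction of a tubular neighborhood. For $\xi$ in a small ball, put $\Phi_\xi(t)=\pi(t+\xi)$. These maps are uniformly Lipschitz and homotopic to the identity, so $\Phi_\xi^*V\cong V$. If $\sigma\circ\Phi_\xi$ had no zero on $\mathcal M^{(k)}$, pulling back the sections in (2) would contradict Definition 3. Hence it has a zero there for every $\xi$.

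Choose an $\varepsilon$-net $t_1,\dots,t_J$ of $\mathcal M^{(k)}$ with $J\le C\varepsilon^{-k}$. Since $\sigma$ is Lipschitz, for every $\xi$ some $i$ satisfies $\sigma(\Phi_\xi(t_i))\le C_1\varepsilon$.

Now draw $\xi$ uniformly from the ball. The preimage under $\pi$ of a set $G\subset\mathcal M$ has Lebesgue measure at most $C\operatorname{vol}G$. Therefore $\Pr(\Phi_\xi(t_i)\in G)\le C\operatorname{vol}G$. A union bound gives $1\le C\varepsilon^{-k}\nu(C_1\varepsilon)$, as claimed.

**Part 2.** The case $k=0$ is trivial. Otherwise put $j=\min(k-1,d)$, and take $S-1$ continuous sections $v_z$ spanning $V$ over $\mathcal M^{(j)}$. After extension and uniform approximation, we may assume that they are smooth on $\mathcal M$. If $j=d$, then (3) gives $\sigma\ge c$ and we are done.

Let $j<d$. A top-dimensional simplex of the barycentric subdivision has vertices $b_0,\dots,b_d$, where $b_i$ is the barycenter of an $i$-dimensional face. For a point $t=\sum_iy_ib_i$ of this simplex, define
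$$\mu(t)=\sum_{i\le j}y_i,\qquad \bar t=\frac1{\mu(t)}\sum_{i\le j}y_ib_i\in\mathcal M^{(j)},\qquad \tilde v_z(t)=\mu(t)\,v_z(\bar t),$$
with $\tilde v_z(t)=0$ when $\mu(t)=0$. Here $V_{\bar t}$ is identified isometrically with $V_t$ by lifting the segment from $\bar t$ to $t$ to the covering.

These definitions agree on common faces. On each simplex, $\tilde v_z$ is the degree-one homogeneous extension of a Lipschitz function in the variables $y_0,\dots,y_j$, so it is Lipschitz. By (3) and compactness of $\mathcal M^{(j)}$, the design built from the $\tilde v_z$ has $\sigma\ge c\mu$. The condition $\mu\le\varepsilon$ confines $j+1$ barycentric coordinates to $[0,\varepsilon]$. Hence $\nu(\varepsilon)\le C\varepsilon^{j+1}=C\varepsilon^k$.

**Part 3.** We first check that generic designs exist. Perturb a smooth design to $p_z+\sum_l\theta_{zl}q_l$. By (4), the map $\theta\mapsto P(t)$ is a submersion for each $t$. The parametric transversality theorem gives transversality for almost every small $\theta$. Normalizing the densities rescales the columns by constants and preserves transversality.

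Let the design be generic, and suppose $P(t_0)$ has rank $N-i$ with $i\ge1$. Near $t_0$, smooth invertible row and column operations reduce $P$ to $\operatorname{diag}(I_{N-i},G(t))$, where the Schur complement $G$ has size $i\times(i+j)$. Transversality says that $G$ is a submersion at $t_0$. This is impossible if $j\ge d$, which proves the last claim.

Near $t_0$, the function $\sigma$ is comparable to the least singular value of $G$. The image of volume under $G$ has bounded density and bounded support. If the least singular value is at most $\varepsilon$, some row of $G$ lies within $\sqrt i\,\varepsilon$ of the span of the other rows. That span has codimension at least $j+1$ in $\mathbb R^{i+j}$. By Fubini's theorem, such matrices in a bounded set have measure $O(\varepsilon^{j+1})$. Finitely many of these neighborhoods cover $\{\sigma=0\}$, and $\sigma$ is bounded below outside them. ∎

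### A.4 Proof of Theorem 2

**Lower bound.** For $0<\varepsilon\le1$, put
$$G=(PP^\top+\varepsilon^2I)^{-1},\qquad I_\varepsilon=\int(\sigma^2+\varepsilon^2)^{-1}.$$
By (4), $\sum_lq_l^\top Gq_l\ge c\operatorname{tr}G\geq c(\sigma^2+\varepsilon^2)^{-1}$. So some $q=q_l$ has $J:=\int q^\top Gq\ge cI_\varepsilon$. The function $g=Gq$ satisfies
$$\|g\|_\infty\le C\varepsilon^{-2},\qquad \int gq=J,\qquad \int|P^\top g|^2\le J.$$
Use (5) with $\lambda=c\min\{\varepsilon^2,(nJ)^{-1/2}\}$. Then (6) gives
$$R_n(p)\ge c\min\{\varepsilon^4I_\varepsilon^2,\ I_\varepsilon/n\}.\tag{9}$$

Also,
$$I_\varepsilon=\int_0^\infty\frac{2y\,\nu(y)}{(y^2+\varepsilon^2)^2}\,dy\ \ge\ \frac12\int_\varepsilon^\infty y^{-3}\nu(y)\,dy.$$
By Lemma 1(1), $I_\varepsilon$ is at least a constant times $\varepsilon^{-2}$, $\varepsilon^{-1}$ or $\log(1/\varepsilon)$ for $k=0,1,2$. For $k=3$ we use $I_\varepsilon\ge c$. In these four cases, take $\varepsilon=n^{-1/2}$, $n^{-1/3}$, $n^{-1/4}$ and $n^{-1/4}$. Then (9) gives $R_n(p)\ge c\rho_k$.

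**Smooth outcomes.** In the definition of $G$, replace $P$ by the matrix $P_\varepsilon$ of the smoothed functions $L_\varepsilon p_z$. Since the design is Lipschitz, $|P_\varepsilon-P|\le C\varepsilon$. Thus we still have $J\ge cI_\varepsilon$ for some $q_l$, and
$$\int|P^\top g|^2\le C\int\big(|P_\varepsilon^\top g|^2+\varepsilon^2|g|^2\big)=CJ.$$
The derivatives of $P_\varepsilon$ grow at most polynomially in $1/\varepsilon$, and $|G|\le\varepsilon^{-2}$. So $\|g\|_{C^s}\le C\varepsilon^{-\beta}$ for some $\beta=\beta(s)>0$. Take $\varepsilon=n^{-1/(2\beta)}$ and $\lambda=c(nJ)^{-1/2}$ with $c$ small. Since $J$ is bounded below, the models (5) lie in $\Theta^{\rm sm}$. Hence $nR_n^{\rm sm}(p)\ge cI_\varepsilon$, which diverges for $k\le2$.

**Upper bound.** The case $k=0$ is trivial. Otherwise take the design of Lemma 1(2), and put $\varepsilon=n^{-1/3}$ and $\rho=\rho_k$. For a bounded function $g$ on $\mathcal U$ and a statistic $\omega=\omega(X,Y)\in[0,1]$, define
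$$\Lambda_i(g;\omega)=\sum_z\hat{\mathbb E}_z^{(i)}\big[\omega\,1\{\sigma(T)>\varepsilon\}\,(P(T)^+g(T))_z\big],\qquad i=1,2.$$
Where $\sigma>0$ we have $PP^+=I$. So the mean of $\Lambda_i$ differs from $\int_{\mathcal U}g\,\mathbb E[\omega\mid U]$ by at most $C\|g\|_\infty\nu(\varepsilon)$.

If $\|g\|_\infty\le1$, each summand is bounded by $C/\varepsilon$ and, by (7), has second moment at most $Cn\rho$. The fourth central moment of $\Lambda_i$ is then at most $C(\rho^2+\rho\,n^{-2}\varepsilon^{-2})\le C\rho^2$. Therefore
$$\Big\|\Lambda_i(g;\omega)-\int g\,\mathbb E[\omega\mid U]\Big\|_{L^4}\le C\|g\|_\infty\sqrt\rho.\tag{10}$$

Put $\hat K(x'|u)=\Lambda_1(L_h(u,\cdot);1\{X=x'\})$, and take $h$ and $\hat a$ from Section 5. By (10) and the kernel bounds, their pointwise $L^4$ errors are at most $Cn^{1/12}\sqrt\rho$. For deterministic bounded $g$, we have $\int g\hat K(x'|\cdot)=\Lambda_1(L_h^*g;1\{X=x'\})$. Hence (10) and the bias bound give
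$$\Big\|\int g\,(\hat K-K)(x'|\cdot)\Big\|_{L^2}\le C\|g\|_\infty\sqrt\rho.\tag{11}$$
The same bound holds for $\hat a-a$, since $\int g\hat a_{x'}$ is a sample mean of variables bounded by $C\|g\|_\infty$.

The possible values of $(K(t),a(t))$ lie in a compact set on which $K(t)$ is injective. Multiply the map $(K,a)\mapsto K^+a$ by a smooth cutoff that equals one near this set, has compact support among injective matrices, and is invariant under column permutations. Call the product $F$, and put $\hat q(t)=F(\hat K(t),\hat a(t))$. This function is uniformly bounded and does not depend on how the sheets are numbered. Our estimator is
$$\hat\psi=\Lambda_2(\hat q;\,Y1\{X=x\}).$$

Applying (10) conditionally on $\hat q$ gives $\|\hat\psi-\int\varphi\hat q\|_{L^2}\le C\sqrt\rho$. Since $q=F(K,a)$, Taylor's theorem splits $\int\varphi(\hat q-q)$ into linear terms and a remainder. The linear terms have bounded deterministic coefficients, so (11) applies. The remainder is at most $C\int(|\hat K-K|^2+|\hat a-a|^2)$. Its $L^2$ norm is at most $Cn^{1/6}\rho\le C\sqrt\rho$, because $\sqrt\rho\le n^{-1/3}$. Thus $\mathbb E(\hat\psi-\psi)^2\le C\rho$. ∎

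### A.5 Proof of Theorem 3

For $S<N$ we have $k(S)=0$. For $S\ge N$, there are $S-1$ sections spanning $V$ over a skeleton exactly when $V\oplus F$ is trivial there for some bundle $F$ of rank $S-N$.

For $S=N$, this means that $V$ is trivial there, and Section 3.1 gives the three cases.

For $S=N+1$, the line bundle $F$ must satisfy $w_1(F)=w_1(V)$, so $F\cong\det V$. The bundle $V\oplus\det V$ is orientable and hence trivial over $\mathcal M^{(1)}$. It is trivial over $\mathcal M^{(2)}$ exactly when $o(V\oplus\det V)=0$. For $N\ge3$, the Whitney formula identifies this class with $w_2(V)+w_1(V)^2$.

For $S\ge N+2$, generic designs have $\nu(\varepsilon)=O(\varepsilon^3)$. Lemma 1(1) then excludes $k(S)\le2$. ∎

### A.6 Proof of Theorem 4

**Part 1.** By (2), there are $t_0$ and a unit vector $e$ with $P(t_0)^\top e=0$. By (4), some $q=q_l$ has $\langle q(t_0),e\rangle\ne0$. Work in a chart around $t_0$ over which the covering is trivial. Put $g(t)=\zeta((t-t_0)/\eta)\,e$, where $\zeta\ge0$ is a nonzero smooth bump function. Since $P$ is Lipschitz, for small $\eta$ we have
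$$\|g\|_{C^s}\le C\eta^{-s},\qquad \Big|\int gq\Big|\ge c\eta^d,\qquad \int|P^\top g|\le C\eta^{d+1}.$$
With $\lambda=c\eta^s$, the models (5) lie in $\Theta^{\rm sm}$.

In source $z$, the laws of $W$ on $\{X=x,Y=y\}$ dominate $c\bar\kappa$. They differ by $\pm2\lambda\int(P^\top g)_z\,\kappa_t\,dt$. By Minkowski's inequality in $L^2(\bar\kappa)$ and Definition 4, the $\chi^2$ divergence of one observation is at most
$$C\lambda^2\Big(\int|P^\top g|\Big)^2\le C\eta^{2s+2d+2}.$$
Take $\eta=n^{-1/(2s+2d+2)}$. Then (6) gives risk at least $c\eta^{2s+2d}$, as claimed.

**Part 2.** Choose $S^\circ-1$ smooth sections spanning $V$. By (3) they give a smooth design with $\sigma\ge c$, so $P^+$ is smooth. Define
$$\Lambda(g;\omega)=\sum_z\hat{\mathbb E}^{(1)}_z\big[\omega\,D((P^+g)_z)(W)\big].$$
By Assumption 1(2), this is unbiased for $\int g\,\mathbb E[\omega\mid U]$. Its $L^4$ error is at most $C\|g\|_{C^b}n^{-1/2}$. Put
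$$\hat K(x'|u)=\Lambda(L_h(u,\cdot);1\{X=x'\}),\qquad \hat\varphi(u)=\Lambda(L_h(u,\cdot);Y1\{X=x\}),$$
$$\hat a_{x'}(t)=\hat{\mathbb E}_{S+1}\big[1\{X=x'\}\,D(L_h(t,\cdot))(W)\big].$$
Since $s\ge2(d+b)$, their pointwise $L^4$ errors are at most $C(h^{-d-b}n^{-1/2}+h^s)\le Cn^{-1/4}$.

Let $F(K,a,\varphi)$ be $\varphi^\top K^+a$ multiplied by a cutoff as in Appendix A.4, and put $\hat\psi=\int F(\hat K,\hat a,\hat\varphi)$. The Taylor remainder around the true values has $L^2$ norm $O(n^{-1/2})$. On $\Theta^{\rm sm}$, the coefficients of the linear terms are bounded in $C^b$, and $L_h^*$ preserves this bound. The argument for (11) shows that the linear terms also have $L^2$ norm $O(n^{-1/2})$.

**Part 3.** Lemma 1(3) and (2) give $S^\circ\le N+d$. For $\mathbb S^d\to\mathbb{RP}^d$, the sections of $V$ are the odd functions on $\mathbb S^d$. By the Borsuk–Ulam theorem, any $d$ continuous odd functions have a common zero. Hence $S^\circ=d+2$. ∎

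### A.7 Proof of Theorem 5

Put $\rho=\rho_{j+1}$ and $\delta=n^{-2/5}$, so that $\delta=o(\varepsilon)$. Let $\tau(t)$ be the $N$-th singular value of $A(t)$. Since $\tau\ge c_0\sigma$, Lemma 1(3) shows that (7) holds for $\tau$ with $k=j+1$.

Let $\Omega$ be the event that $|\hat A-A|+|\hat a-a|\le\delta$ everywhere. The biases of these estimators are $O(n^{-1/2})$, and their summands are $O(n^{1/12})$. At each point, Hoeffding's inequality bounds the probability of an error above $\delta/2$ by $C\exp(-cn^{1/30})$. The estimators have Lipschitz constants polynomial in $n$. A union bound over a net of polynomial size therefore gives $\Pr(\Omega^c)\le C/n$. The loss is at most one, so we may work on $\Omega$.

Condition on the first halves of the source samples and on the target sample. By (8), the conditional bias of $\hat\psi$ is $\int H(A\hat\gamma-a)$. Its conditional variance is at most $Cn^{-1}\int|\hat\gamma|^2$.

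**Nearly degenerate LECs.** Where $\tau\le2\varepsilon$, we have $|\hat\gamma|\le C/\varepsilon$. The matrix $\Pi=\hat A\tilde A^+$ is the orthogonal projection onto the range of $\tilde A$. Therefore
$$|A\hat\gamma|\le|\Pi\hat a|+\delta|\hat\gamma|\le C.$$
By (7), this region contributes $O(\sqrt\rho)$ to the bias and $O(\rho)$ to the variance.

**The remaining LECs.** Where $\tau>2\varepsilon$, the matrix $A$ has rank $N$. By Weyl's inequality, $\tilde A$ also has rank $N$, with $|\tilde A-A|\le2\delta$ and $|\tilde A^+|\le2/\tau$. Thus $|\hat\gamma|\le C/\tau$, and the contribution to the variance is $O(\rho)$.

For matrices of equal rank, $|\tilde A^+-A^+|\le2|\tilde A^+||A^+||\tilde A-A|$ (Wedin, 1973). With $\gamma=A^+a$, this gives $|\hat\gamma-\gamma|\le C\delta/\tau^2$. Now write
$$H(A\hat\gamma-a)=H\big[(\hat a-a)-(\hat A-A)\gamma\big]-H(\hat A-A)(\hat\gamma-\gamma)-H(I-\Pi)\hat a.\tag{12}$$

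The second term is $O(\delta^2/\tau^2)$. For the third, every $y\in\operatorname{range}A$ satisfies
$$|(I-\Pi)y|=|(I-\Pi)(A-\tilde A)A^+y|\le2\delta|y|/\tau.$$
Both $H^\top$ and $a$ lie in $\operatorname{range}K=\operatorname{range}A$. So the third term is at most $|(I-\Pi)H^\top|\,|(I-\Pi)\hat a|\le C\delta^2/\tau^2$. By (7), these two terms integrate to at most
$$C\delta^2n\rho=Cn^{1/5}\rho\le C\sqrt\rho.$$

The integral of the first term in (12) is a finite sum of expressions $\int g(\hat A_{x'z}-A_{x'z})$ and $\int g(\hat a_{x'}-a_{x'})$. Each $g$ is deterministic and satisfies $|g|\le C\tau^{-1}1\{\tau>2\varepsilon\}$. Unconditionally, each expression has variance at most $Cn^{-1}\|L_h^*g\|_2^2$ and bias at most $Cn^{-1/2}\|g\|_1$. Its second moment is therefore at most $Cn^{-1}\|g\|_2^2$, which is $O(\rho)$ by (7).

Combining these bounds gives $\mathbb E[(\hat\psi-\psi)^2 1_\Omega]\le C\rho$, and (1) completes the proof. ∎
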